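# Component Scores for Hybrid Data with Unknown Error Covariances: Faster Rates and Gaussian Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid data record curves, images and long vectors on the same subjects. Jiang et al. (2026) estimated the common component scores of $N$ subjects with $T$ variables at the rate $\max\{1/N,1/\sqrt T\}$. We change the basis and the weight matrices in their eigenvalue problem and obtain a rate given explicitly by the spectra and loadings of the sources. We assume independent and identically distributed subjects, fixed numbers of components and sources, a fourth-moment condition, nondegenerate errors that are not collinear across sources, and scores that remain well determined when any one source is deleted. The error covariance within a source needs no uniform bound, sparsity or eigengap. With two pervasive vector sources the rate is $1/\sqrt T$. If the data are sub-Gaussian and also contain two curves whose loadings are polynomially rougher than their errors, it is $\min\{N^{-s/2},1/\sqrt T\}$, where $s>0$ measures the difference in roughness. For Gaussian sources of any finite rank, we prove a minimax lower bound that matches the general rate up to a constant factor in the sample size. The upper bound extends to nonignorable block-wise missingness when the chance of being completely observed is comparable across subjects.

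*Key words and phrases:* Hybrid data, component scores, multiple-set canonical correlation analysis, block-wise missing data, minimax rate.

## 1. Introduction

Medical studies now measure each subject in several ways. A participant in a study of Alzheimer's disease may contribute brain images, a gene expression profile and a few biomarkers. Such hybrid data are often reduced to a few component scores shared by the sources, and these scores then serve as regressors. Their accuracy limits every later step.

Jiang et al. (2026) extracted the scores by combining multi-source principal component analysis with multiple-set canonical correlation analysis (MCCA). For $N$ subjects and a total dimension $T$, their main theorem gives a matrix $H$ such that
$$\tilde F_i-H'F_i=O_p\big(\max\{1/N,\ 1/\sqrt T\}\big).\tag{1.1}$$
A whole curve adds only a bounded amount to $T$, so (1.1) shows no gain in rate from the functional sources.

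The same two terms appear in the factor analysis of Bai (2003). For independent subjects, Cai and Zhang (2018), Zhang, Cai and Wu (2022) and Agterberg et al. (2022) obtained bounds that avoid the first term. Choi (2012) and Bai and Liao (2016) weighted the variables by an error covariance, which lowers the variance but keeps the order $T^{-1/2}$. Zhang, Barigozzi and Cho (2026) developed simultaneous inference under a bounded error spectrum. These results rely on the errors being weak relative to the components. For a curve, however, the leading error eigenvalues may exceed those of the signal.

Having several sources makes stronger errors tractable. Andreou et al. (2019) and Yang and Ma (2025) allowed finitely many source-specific factors in addition to weak noise. Ma and Li (2020) showed, in finite dimension, that canonical variates become easier to estimate as the correlations approach one. In a supervised problem, Delaigle and Hall (2012) showed that one curve can carry unbounded information. To our knowledge, the optimal rate for common scores has not been determined when each source has an unknown and unstructured error covariance.

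Entire sources are also often missing. Zhang, Tang and Qu (2020) and Jiang et al. (2026) imputed the missing blocks, and the second theorem of the latter paper adds imputation terms to (1.1). Liu et al. (2026) and Zheng et al. (2026) aligned separate low-rank fits.

This article makes three contributions.

First, we replace (1.1) by a rate that has no explicit dependence on dimension. It holds for independent and identically distributed (i.i.d.) subjects under the moment and non-collinearity conditions A1–A3, provided no single source is indispensable. For sub-Gaussian data with two pervasive vector sources and two curves as in Section 5, it gives
$$\hat F_i-H'F_i=O_p\big(\min\{N^{-s/2},\ 1/\sqrt T\}\big).\tag{1.2}$$
The maximum has become a minimum, and for $s>2$ the rate is below the floor $1/N$ of (1.1) whatever $T$ is.

Second, for Gaussian sources with any finite spectra, we prove that the general rate is minimax up to a constant factor in $N$.

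Third, we remove the imputation terms. A subject's missing pattern may depend on that subject's unobserved data, subject to a positivity condition.

Several ingredients are borrowed. The model is a Hilbert-space form of multiple-battery factor analysis (Browne (1980)), and our weights are a block version of the scaling of Guttman (1953) and Harris (1962). Projection on held-out observations is related to Halko et al. (2011) and Fan and Liao (2022). The regularized form of the projection residual appears in Dereziński et al. (2020). We bound it as a random section of an ellipsoid (Hinrichs et al. (2021)), using the small-ball method of Mendelson (2015). The lower bound combines the classical reduction by rotation invariance with integration by parts, as in the van Trees inequality (Gill and Levit (1995)).

Our estimator differs from that of Jiang et al. (2026). Their conditions are stated in a supplement that we have not seen, so we compare rates and do not claim that their conditions imply ours.

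Section 2 describes the estimator, and Section 3 treats missing blocks. Section 4 states the theorems, Section 5 evaluates the rate in examples, and Section 6 concludes. Conditions and proofs are in the Supplementary Material at the end.

## 2. Component Model for Hybrid Data

There are $J\ge2$ sources. Source $j$ takes values in a separable Hilbert space $\mathcal H_j$, which is an $L^2$ space for a curve or image and $\mathbb R^{T_j}$ for a vector. The centered observations satisfy
$$X_i^{(j)}=\Lambda_jF_i+e_i^{(j)},\qquad i=1,\dots,N,\quad j\in[J]=\{1,\dots,J\},\tag{2.1}$$
where $F_i\in\mathbb R^M$ and $EF_iF_i'=I$. The loading operator $\Lambda_j$ and the error covariance $\Psi_j$ are unknown and may change with $N$. The numbers $M$ and $J$ are fixed.

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The subscript $-j$ stands for $[J]\setminus\{j\}$.

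### 2.1 A Residual-weighted Approach to MCCA

Divide the subjects into two basis sets $B_1,B_2$ of size $k$ and a training set $A$ of size $n$.

**Step 1.** Construct a basis for each source.

Take an orthonormal basis of the span of $\{X_b^{(j)}:b\in B_1\}$, for example all the principal components of this subsample. Let $\zeta^{(j)}$ be the matrix whose $n$ rows contain the coordinates of $X_i^{(j)}$, $i\in A$, on this basis.

**Step 2.** Extract the training scores.

For $O\subset[J]$, let $P_O$ be the projection of $\mathbb R^n$ onto the columns of $\zeta^{(j)}$, $j\in O$. Form
$$\sum_{j=1}^J\zeta^{(j)}D^{(j)}\zeta^{(j)\prime},\qquad D^{(j)}=\big\{\zeta^{(j)\prime}(I-P_{-j})\zeta^{(j)}\big\}^{-1}.\tag{2.2}$$
Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be its eigenvalues. Let $\hat{\mathbf F}_A$ be $\sqrt n$ times its first $M$ orthonormal eigenvectors, with rows $\hat F_i'$. If an inverse does not exist, set the estimate to zero.

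Ordinary MCCA is (2.2) without $P_{-j}$. Including it gives a large weight to any feature that the other sources predict well.

**Step 3.** Score the basis subjects.

Regress $\hat{\mathbf F}_A$ on $(\zeta^{(j)})_{j\in O}$ by least squares. Call the resulting $\mathbb R^M$-valued prediction rule $\hat g_O$. For $i\in B_2$, put $\hat F_i=\hat g_{[J]}(X_i)$.

Repeat the construction with $B_2$ in place of $B_1$ to obtain $\check{\mathbf F}_A$ and $\check g_{[J]}$. For $i\in B_1$, put $\hat F_i=n^{-1}\hat{\mathbf F}_A'\check{\mathbf F}_A\,\check g_{[J]}(X_i)$.

### 2.2 Choice of the Basis Size and the Number of Components

The method has no smoothing parameter. For sub-Gaussian data we take $k$ to be a small fixed fraction of $n$, which does not depend on the spectra. Under fourth moments alone we take $k\to\infty$ with $k^2/n\to0$.

We treat $M$ as known. By Theorem 1, the number of eigenvalues above $t$ estimates it consistently whenever $t\to\infty$ and $tr\to0$, where $r$ is the squared rate in that theorem.

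## 3. Component-based Regression and Scores under Block-wise Missingness

Let $O_i\ne\emptyset$ be the set of sources observed for subject $i$. We take $B_1$, $B_2$ and $A$ from the first $n+2k$ complete cases, in order, and apply Section 2.1. Every other subject receives
$$\hat F_i=\hat g_{O_i}(X_i),$$
which uses only the observed sources. No block is imputed.

Let $\mathbf F_A$ have rows $F_i'$, $i\in A$. Throughout, the alignment matrix is
$$H=(\mathbf F_A'\mathbf F_A)^{-1}\mathbf F_A'\hat{\mathbf F}_A.$$
In a component-based regression with linear predictor $\vartheta'F_i$, the quantity $(H^{-1}\vartheta)'\hat F_i$ reproduces that predictor at the rates below.

## 4. Theoretical Properties

Conditions A1–A5 are stated in Section S1. A1 requires i.i.d. subjects with errors uncorrelated with the scores. A2 requires nondegenerate errors that are not collinear across sources. A3 is a fourth-moment condition, and A4 is its sub-Gaussian version. A5 is the positivity condition for complete cases.

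Let $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ be the positive eigenvalues of $\Sigma_j=\mathrm{Cov}(X^{(j)})$, with eigenfunctions $\phi_{jl}$. Put
$$\xi_{jl}=\langle\phi_{jl},X^{(j)}\rangle/\sqrt{\lambda_{jl}},\qquad a_{jl}=E(F\xi_{jl})\in\mathbb R^M.$$
For $x>0$, define
$$\kappa_j(x)=\min\Big\{\kappa\ge0:\sum_l\frac{\lambda_{jl}^2}{\lambda_{jl}^2+\kappa}\le x\Big\},\qquad R_j(x)=I-\sum_l\frac{\lambda_{jl}^2}{\lambda_{jl}^2+\kappa_j(x)}\,a_{jl}a_{jl}'.\tag{4.1}$$
The matrix $R_j(x)$ describes the error left in $F$ when about $x$ directions of source $j$ can be learned. It is nonincreasing in $x$, and $0\prec R_j\preceq I$ by Lemma 1. For nonempty $O\subset[J]$, put
$$R_O=\Big(\sum_{j\in O}R_j^{-1}\Big)^{-1},\qquad r_O(x)=\|R_O(x)\|,\qquad r^*(x)=\max_{j\in[J]}r_{-j}(x).\tag{4.2}$$
Thus precisions add over sources, and $r^*$ is the error after the most useful source is deleted. In particular, $r^*$ is at most the second smallest of the $\|R_j\|$.

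We begin with complete data.

**Theorem 1.** *Assume A1–A3 and $N=n+2k$. There are positive constants $c,c_0,C$, depending only on $M$, $J$ and the constants $\eta,L$ in the conditions, with the following property. If $r=r^*(c_0k)\le c$, there is an event $\mathcal E$ with*
$$P(\mathcal E^c)\le Ce^{-ck}+Ck^2/n\tag{4.3}$$
*on which $\|H\|+\|H^{-1}\|\le C$, $\hat\mu_M\ge c/r$ and $\hat\mu_{M+1}\le C$. Moreover,*
$$\max_{i\le N}E\big\{1_{\mathcal E}\,|\hat F_i-H'F_i|^2\big\}\le Cr.$$
*If A4 also holds and $k\le cn$, the term $Ck^2/n$ can be dropped from (4.3).*

For sub-Gaussian data with $k$ a small fixed fraction of $N$, this gives a constant $c_1>0$ such that
$$\hat F_i-H'F_i=O_p\big(\sqrt{r^*(c_1N)}\big)\tag{4.4}$$
whenever $N\to\infty$ and $r^*(c_1N)\le c$. The constants involve neither the dimensions nor the spectra of the sources.

**Theorem 2.** *Assume A1–A3 and A5, and let the constants depend also on the constant $p$ in A5. If $r^*(c_0k)\le c$, there is an event $\mathcal E$ on which $\|H\|+\|H^{-1}\|\le C$ and such that, for every $i$ and every nonempty $O$,*
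$$E\big\{1_{\mathcal E}\,1_{\{O_i=O\}}\,|\hat F_i-H'F_i|^2\big\}\le C\max\{r^*(c_0k),\ r_O(c_0k)\}.$$
*The bounds on $P(\mathcal E^c)$ are those of Theorem 1, plus the probability that there are fewer than $n+2k$ complete cases.*

A subject who lacks only one source therefore has the same bound as a complete case.

We next show that both terms in Theorem 2 are needed. Call a model *regular Gaussian* if it satisfies A1 and A2, if $F,e^{(1)},\dots,e^{(J)}$ are independent and Gaussian, and if every $\Sigma_j$ has finite rank. The ranks may be arbitrarily large. Given such a model, define two families.

- $\mathcal P_0$ consists of the models obtained by applying to each source an orthogonal transformation of the range of $\Sigma_j$. They all have the same matrices $R_j$.
- $\mathcal P$ consists of the regular Gaussian models with the same eigenvalues $\lambda_{jl}$ whose function $r^*$ is at most 18 times the given one on $(0,10N]$.

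For an $N\times M$ estimator $\tilde{\mathbf F}$ of the score matrix $\mathbf F$, let
$$\ell(\tilde{\mathbf F})=\min_{G\in\mathbb R^{M\times M}}N^{-1}\|\tilde{\mathbf F}G-\mathbf F\|_F^2.$$

**Theorem 3.** *For each $\delta\in(0,1)$ there are $c>0$ and $N_0$, depending only on $\delta,M,J$, such that the following holds for every regular Gaussian model and every $N\ge N_0$.*

*(i) Let $\tilde F_i$ be any function of the sources in a nonempty set $O$ for subject $i$, and of the complete data and true scores of all other subjects. Then*
$$\sup_{P\in\mathcal P_0}P\big\{|\tilde F_i-F_i|^2\ge c\,r_O(10N)\big\}\ge1-\delta.$$

*(ii) Every estimator based on the complete data satisfies*
$$\sup_{P\in\mathcal P_0}P\big\{\ell(\tilde{\mathbf F})\ge c\,r_{[J]}(10N)\big\}\ge1-\delta,\qquad\sup_{P\in\mathcal P}P\big\{\ell(\tilde{\mathbf F})\ge c\,r^*(10N)\big\}\ge1-\delta.$$

Regular Gaussian models satisfy A2–A4 with $\eta=1$ and $L=3$. Hence Theorem 1 gives $\ell(\hat{\mathbf F})=O_p(r^*(c_1N))$ uniformly over $\mathcal P$. When $r^*$ is not small, this follows instead from $\ell\le\|\mathbf F\|_F^2/N$. The minimax order of $\ell$ over $\mathcal P$ thus lies between $r^*(10N)$ and $r^*(c_1N)$, for all finite spectra.

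## 5. Examples

A *vector source of strength $S$* has the form $X^{(j)}=\Lambda_jF+\Lambda_j^\circ F^\circ+u\in\mathbb R^{T_j}$. Here $F^\circ$ holds any source-specific factors, and $(F,F^\circ)$ has fixed dimension $K$ and identity covariance. The remainder $u$ is uncorrelated with these factors, and $\|\mathrm{Cov}(u)\|$ is bounded. The $K$th singular value of $(\Lambda_j,\Lambda_j^\circ)$ is at least $\sqrt S$. We call the source *pervasive* if $T_j\le T$ and $S\ge cT$.

For a curve, let $\Psi_j$ have eigenfunctions $\varphi_l$ and eigenvalues $\psi_l\asymp l^{-\alpha}$ with $\alpha>1$, and let $\Lambda_jf=\sum_l(b_l'f)\varphi_l$. Both expansions have the same number of terms, which is infinite or at least $20N$. We say the curve has *index $s>0$* if
$$\sum_{l\le m}b_lb_l'/\psi_l\succeq cm^sI$$
for all sufficiently large $m$ within the expansion. For example, if
$$M=1,\qquad b_l^2\asymp l^{-\beta},\qquad1<\beta<\alpha+1,\tag{5.1}$$
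then the curve has index $s=\alpha-\beta+1$.

**Proposition 1.** *A vector source of strength $S$ satisfies $\|R_j(x)\|\le C\{1/S+T_j/(xS^2)\}$ for $x\ge2K$. For all sufficiently large $x\le10N$, a curve of index $s$ satisfies $\|R_j(x)\|\le Cx^{-s}$, and under (5.1) it satisfies $R_j(x)\asymp x^{-s}$ with $s=\alpha-\beta+1$.*

With $x\asymp N$, the first bound has the form known for white noise (Cai and Zhang (2018)).

**Corollary 1.** *Assume A1–A3 and complete data, and let $N\to\infty$.*

*(i) If two vector sources are pervasive, $T\to\infty$, $k\to\infty$ and $k^2/n\to0$, then $\hat F_i-H'F_i=O_p(T^{-1/2})$. No relation between $N$ and $T$ is needed.*

*(ii) Suppose A4 holds, two vector sources are pervasive, two curves have index $s$, and $k$ is a sufficiently small fixed fraction of $N$. Then (1.2) holds.*

*(iii) Consider a regular Gaussian model with just these four sources, in which the curves satisfy (5.1) with $s=\alpha-\beta+1$ and the vectors have $\Psi_j=I$ and $|\Lambda_j|^2\asymp T$. The minimax order of $\sqrt\ell$ over $\mathcal P_0$ is exactly $\min\{N^{-s/2},T^{-1/2}\}$.*

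For instance, take $\alpha=4$, $\beta=2$ and $T\asymp N$. Then (1.1) is $N^{-1/2}$, while (1.2) is $N^{-3/2}$.

One long vector can supply both pervasive sources if it can be cut into two pervasive halves. When its error eigenvalues lie in $[c,C]$, the halves satisfy A2 with $\eta=c/C$.

## 6. Conclusions

We have studied common component scores when the error covariance of each source is unknown and unstructured. Under the conditions of Section S1, the findings are these.

(i) An eigenvalue problem with weights (2.2) attains a rate determined by (4.1) and (4.2). Suitable functional sources make this rate faster than both terms of (1.1).

(ii) For Gaussian sources of any finite rank, the rate is minimax up to a constant factor in the sample size.

(iii) With missing blocks, the only additional term reflects the sources that the subject retains, and it is unavoidable in the same Gaussian models.

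Some questions remain. We have not treated dependent subjects or growing $M$ and $J$. The constant factor in the sample size matters for exponentially decaying spectra. If one source dominates the others, our bounds do not meet on the smaller family $\mathcal P_0$. The rate $N^{-s/2}$ concerns curves observed without white measurement noise. With such noise, Theorem 1 applies to the discretized source, but the rate may be slower. Finite-sample performance has not been examined.

## Supplementary Material

### S1. Technical Conditions

Write $\|g\|_2=(Eg^2)^{1/2}$. A *linear functional* is a variable $g=v'F+\sum_j\langle w_j,e^{(j)}\rangle$.

**A1.** The tuples $(F_i,e_i^{(1)},\dots,e_i^{(J)})$ are i.i.d. with mean zero and finite second moments, $EFF'=I$, and $F$ is uncorrelated with each $e^{(j)}$.

**A2.** There is $\eta>0$ such that, for every $j$ and all $w_1,\dots,w_J$,
$$\Big\|\sum_m\langle w_m,e^{(m)}\rangle\Big\|_2^2\ge\eta\,\|\langle w_j,e^{(j)}\rangle\|_2^2.$$
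Also, $\|\langle w,e^{(j)}\rangle\|_2>0$ whenever $\|\langle w,X^{(j)}\rangle\|_2>0$.

**A3.** Every linear functional satisfies $Eg^4\le L\|g\|_2^4$.

**A4.** Every linear functional satisfies $(E|g|^q)^{1/q}\le L\sqrt q\,\|g\|_2$ for all $q\ge2$.

**A5.** The tuples $(F_i,e_i,O_i)$ are i.i.d., $\pi_0=P(O_i=[J])>0$, and for some $p\in(0,1]$,
$$p\le P(O_i=[J]\mid F_i,e_i)/\pi_0\le1/p.$$

We use the symmetrization, contraction, bounded differences and Gaussian concentration inequalities (Boucheron et al. (2013)), together with two facts about random matrices.

**(T1)** Let an $n\times d$ matrix have i.i.d. sub-Gaussian rows with second-moment matrix $I$. With probability at least $1-2e^{-ct^2}$, its singular values lie within $C\sqrt d+t$ of $\sqrt n$. The constants depend only on the sub-Gaussian norm (Vershynin (2012), Theorem 5.39).

**(T2)** Let $G$ have $m$ i.i.d. $N(0,\Gamma)$ rows, where $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\ge1$. With probability at least $1-e^{-t^2/2}$,
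$$\min_{|y|=1}|G'y|\ge\sqrt{\operatorname{tr}\Gamma-1}-\sqrt m-t.$$
Indeed, the min–max inequality of Gordon (1985) bounds the mean of the left side below by $E|\Gamma^{1/2}z|-\sqrt m$, with $z$ standard normal. We have $\mathrm{Var}|\Gamma^{1/2}z|\le1$, and the left side is 1-Lipschitz in the underlying standard normal matrix.

### S2. Lemmas

Define $\Xi_j(f,\varepsilon)=\Lambda_jf+\Psi_j^{1/2}\varepsilon$ on $\mathbb R^M\oplus\mathcal H_j$, and put $Q_j=\Xi_j^*\Xi_j$. By A1, $\Xi_j\Xi_j^*=\Sigma_j$. Hence $|Q_jh|^2=\langle\Xi_jh,\Sigma_j\Xi_jh\rangle$.

**Lemma 1.** *Under A1 and A2, $0\prec R_j\preceq I$. If $\kappa_j>0$, then*
$$f'R_j^{-1}f=\min_\varepsilon\big\{|f|^2+|\varepsilon|^2+|Q_j(f,\varepsilon)|^2/\kappa_j\big\}.\tag{S.1}$$
*If $\kappa_j=0$, there is $\varepsilon$ with $Q_j(f,\varepsilon)=0$ and $f'R_j^{-1}f=|f|^2+|\varepsilon|^2$.*

*Proof.* We drop $j$. The positive eigenvalues of $Q$ are the $\lambda_l$, with unit eigenvectors $\Xi^*\phi_l/\sqrt{\lambda_l}$. The first block of such an eigenvector is $\Lambda^*\phi_l/\sqrt{\lambda_l}=a_l$. For $\kappa>0$, the matrix $R$ is therefore the upper left block of $(I+Q^2/\kappa)^{-1}$. So $0\prec R\preceq I$, and (S.1) is the Schur complement formula.

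If $\kappa=0$, then $\Sigma$ has finite rank, and $\Psi$ is invertible on its range by A2. Thus $R=I-\Lambda^*\Sigma^{-1}\Lambda=(I+\Lambda^*\Psi^{-1}\Lambda)^{-1}$. Take $\varepsilon=-\Psi^{-1/2}\Lambda f$. ∎

In Lemmas 2–4, A1–A3 hold, and the subjects in $B_1\cup A$ are i.i.d. from a law $P_c$ with $p\le dP_c/dP\le1/p$. For complete data, $P_c=P$ and $p=1$. The norm $\|\cdot\|_2$ always refers to a new subject drawn from $P$, with the sample held fixed.

Set $c_0=p^3/(2048L^2)$, and evaluate (4.1) and (4.2) at $x=c_0k$. Define the spaces of linear functionals
$$\mathcal V_j=\mathrm{span}\{\langle X_b^{(j)},X^{(j)}\rangle:b\in B_1\},\qquad\mathcal V_O=\sum_{j\in O}\mathcal V_j,\qquad\mathcal V=\mathcal V_{[J]}+\{v'F:v\in\mathbb R^M\}.$$
Let $\gamma_j$ be the coordinatewise $L^2(P)$ projection of $F$ onto $\mathcal V_j$.

**Lemma 2.** *With probability at least $1-Je^{-ck}$,*
$$\|v'(F-\gamma_j)\|_2^2\le2v'R_jv\quad\text{for all }v\text{ and }j.\tag{S.2}$$

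*Proof.* Fix $j$ and drop it. Let $y=(\lambda_l\xi_l)_l\in\ell^2$, and let $y_b$ be its value for subject $b$. Consider
$$\mathcal U=\Big\{u:\sum_l\lambda_l^2u_l^2=1,\ \kappa|u|^2\le1\Big\},\qquad\omega(t)=\min(|t|,1).$$
For $u\in\mathcal U$, the linear functional $\langle u,y\rangle$ has variance one. By A3 and the Paley–Zygmund inequality, $P(|\langle u,y\rangle|\ge1/2)\ge1/(2L)$. Hence $E_c\,\omega(\langle u,y\rangle)\ge p/(4L)$.

Every $u\in\mathcal U$ satisfies $\sum_l(\lambda_l^2+\kappa)u_l^2\le2$. Symmetrization, contraction and the Cauchy–Schwarz inequality give
$$E_c\sup_{u\in\mathcal U}\Big\{E_c\,\omega(\langle u,y\rangle)-\frac1k\sum_{b\in B_1}\omega(\langle u,y_b\rangle)\Big\}\le2\Big(\frac2k\sum_l\frac{E_cy_l^2}{\lambda_l^2+\kappa}\Big)^{1/2}\le2\sqrt{\frac{2c_0}p}=\frac p{16L}.$$
By bounded differences, the supremum is at most $3p/(16L)$ with probability at least $1-\exp\{-kp^2/(32L^2)\}$. On this event, no $u\in\mathcal U$ is orthogonal to all the $y_b$. By scaling, every $u$ orthogonal to them satisfies $\sum_l\lambda_l^2u_l^2\le\kappa|u|^2$.

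For a unit vector $u$ of this kind and any $\theta$, Cauchy–Schwarz gives $\langle\theta,u\rangle^2\le2\kappa\sum_l\theta_l^2/(\lambda_l^2+\kappa)$. The right side therefore bounds $\mathrm{dist}^2(\theta,\mathrm{span}\{y_b\})$.

The $\xi_l$ are orthonormal in $L^2(P)$, and $\langle X_b,X\rangle=\sum_ly_{bl}\xi_l$. Taking $\theta_l=v'a_l$ yields
$$\|v'(F-\gamma)\|_2^2=|v|^2-|\theta|^2+\mathrm{dist}^2(\theta,\mathrm{span}\{y_b\}).$$
This is at most $2v'Rv$, because $|\theta|\le|v|$ and $v'Rv=|v|^2-|\theta|^2+\kappa\sum_l\theta_l^2/(\lambda_l^2+\kappa)$. ∎

For $g\in\mathcal V$, let $[g]\in\mathbb R^n$ be its vector of values on $A$.

**Lemma 3.** *With probability at least $1-Ck^2/n$,*
$$(p/2)\,n\|g\|_2^2\le|[g]|^2\le(2/p)\,n\|g\|_2^2\quad\text{for all }g\in\mathcal V.\tag{S.3}$$
*Under A4 and $k\le cn$, the probability is at least $1-2e^{-cn}$.*

*Proof.* Condition on $B_1$. The squared $L^2(P_c)$ and $L^2(P)$ norms differ by a factor in $[p,1/p]$. Conditions A3 and A4 thus pass to $P_c$, with constants depending on $L$ and $p$.

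Take an $L^2(P_c)$-orthonormal basis of $\mathcal V$, of size $d\le M+Jk$, and let $\hat S$ be its sample second-moment matrix on $A$. It suffices that $\|\hat S-I\|\le1/2$. Under A3, $E\|\hat S-I\|_F^2\le Cd^2/n$, and Markov's inequality applies. Under A4, use (T1). ∎

Let $\mathcal E_1$ be the event that (S.2) and (S.3) hold. Let $P_F$ be the projection onto the columns of $\mathbf F_A$.

**Lemma 4.** *If $r=r^*(c_0k)$ is sufficiently small, then almost surely on $\mathcal E_1$ the matrices $D^{(j)}$ exist, $\hat\mu_M\ge c/r$, $\hat\mu_{M+1}\le C<\hat\mu_M$ and $\|H\|+\|H^{-1}\|\le C$. Moreover, for all $v$ and all nonempty $O$,*
$$n^{-1}\|\hat{\mathbf F}_A-\mathbf F_AH\|^2\le Cr,\qquad\|v'(\hat g_O-H'F)\|_2^2\le C(r+r_O)|v|^2.\tag{S.4}$$

*Proof.* **Step 1. The weighted errors are bounded.** Let $g_j=\langle w_j,X^{(j)}\rangle$, with $w_j$ in the span of the basis, and let $\epsilon_j=\langle w_j,e^{(j)}\rangle\in\mathcal V$. By A1 and A2, $\|g_j-g\|_2^2\ge\eta\|\epsilon_j\|_2^2$ for every $g\in\mathcal V_{-j}$. Then (S.3) gives
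$$|(I-P_{-j})[g_j]|^2\ge(p\eta/2)\,n\|\epsilon_j\|_2^2\ge(p^2\eta/4)\,|[\epsilon_j]|^2.\tag{S.5}$$
Almost surely the basis lies in the closed span of the $\phi_{jl}$. So $w_j\ne0$ implies $\|\epsilon_j\|_2>0$ by A2, and $D^{(j)}$ exists.

The matrix (2.2) equals $WW'$, where $W=(\zeta^{(j)}D^{(j)1/2})_{j\le J}$. Vectors $z=(z_j)$ correspond linearly and bijectively to tuples $(g_j)$ through $[g_j]=\zeta^{(j)}D^{(j)1/2}z_j$. Under this correspondence,
$$Wz=\sum_j[g_j],\qquad|z|^2=\sum_j|(I-P_{-j})[g_j]|^2.\tag{S.6}$$
Since $(I-P_F)[g_j]=(I-P_F)[\epsilon_j]$, (S.5) yields
$$\|(I-P_F)W\|^2\le4J/(p^2\eta).\tag{S.7}$$
As $P_FW$ has rank at most $M$, we get $\hat\mu_{M+1}\le C$.

**Step 2. The weighted signal is large.** Put $\gamma_O=R_O\sum_{j\in O}R_j^{-1}\gamma_j$. By (S.2),
$$\|v'(F-\gamma_O)\|_2^2\le2J\sum_{j\in O}v'R_OR_j^{-1}R_Ov=2J\,v'R_Ov.\tag{S.8}$$
Write $R=R_{[J]}$. Given $v$, let $v_j=R_j^{-1}Rv$ and $g_j=v_j'\gamma_j$, and let $z(v)$ be the corresponding vector. We have $R_j+R_{-j}=R_{-j}R^{-1}R_j$ and $v_j=v-R_{-j}^{-1}Rv$. Therefore
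$$v_j'(R_j+R_{-j})v_j=v_j'R_{-j}v=v'(R_{-j}-R)v\le r|v|^2.$$
It follows from (S.8) that $\|g_j-v_j'\gamma_{-j}\|_2^2\le4Jr|v|^2$. Since $v_j'\gamma_{-j}\in\mathcal V_{-j}$, (S.3) and (S.6) give $|z(v)|^2\le8J^2nr|v|^2/p$.

On the other hand, $\sum_jg_j=v'\gamma_{[J]}$. By (S.8), its norm is at least $|v|/2$ when $r\le1/(8J)$. Hence $|Wz(v)|^2\ge pn|v|^2/8$. The linear map $v\mapsto z(v)$ is thus injective, and the Courant–Fischer theorem gives $\hat\mu_M\ge p^2/(64J^2r)$.

**Step 3. Conclusion.** The $m$th unit eigenvector of $WW'$, for $m\le M$, is $Wz/\sqrt{\hat\mu_m}$ for a unit vector $z$. By (S.7),
$$\|\hat{\mathbf F}_A-\mathbf F_AH\|^2=\|(I-P_F)\hat{\mathbf F}_A\|^2\le Cn/\hat\mu_M\le Cnr.$$
For small $r$ this gives $n|v|^2/2\le|\mathbf F_AHv|^2\le n|v|^2$. With (S.3), it bounds $H$ and $H^{-1}$.

Finally, $[v'\hat g_O]=P_O\hat{\mathbf F}_Av$, so
$$|[v'(\hat g_O-H'F)]|\le|(\hat{\mathbf F}_A-\mathbf F_AH)v|+|(I-P_O)\mathbf F_AHv|.$$
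The last term is at most $|[(Hv)'(F-\gamma_O)]|\le C\sqrt{nr_O}\,|v|$ by (S.3) and (S.8). Applying (S.3) to $v'(\hat g_O-H'F)\in\mathcal V$ completes the proof. ∎

### S3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We allow the subjects to have law $P_c$, as Theorem 2 will require. Let $\mathcal E_2$ and $\check H$ be the analogues of $\mathcal E_1$ and $H$ for the basis set $B_2$, and let $\mathcal E=\mathcal E_1\cap\mathcal E_2$. Lemmas 2–4 give every assertion except the bound for individual subjects. Note that $r_{[J]}\le r$.

Let $i\in A$. On $\mathcal E_1$ the leading eigenspace is unique, and $|\hat F_i-H'F_i|$ does not depend on the orthonormal basis chosen in it. The variables $1_{\mathcal E_1}|\hat F_i-H'F_i|^2$, $i\in A$, are therefore exchangeable. Their average is at most $Cr$ by (S.4), so each has mean at most $Cr$.

Let $i\notin A\cup B_1$. This subject is independent of $(\mathcal E_1,H,\hat g_{[J]})$. The bound follows from (S.4) and $dP_c/dP\le1/p$.

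Let $i\in B_1$, and put $G=\check{\mathbf F}_A'\hat{\mathbf F}_A/n$, so that $\|G\|\le1$. Then
$$\hat F_i-H'F_i=G'\{\check g_{[J]}(X_i)-\check H'F_i\}+(\check HG-H)'F_i.$$
The first term is handled as in the previous case, using $\mathcal E_2$. For the second, let $\check P$ be the projection onto the columns of $\check{\mathbf F}_A$. We have
$$H-\check HG=(\mathbf F_A'\mathbf F_A)^{-1}\mathbf F_A'(I-\check P)\hat{\mathbf F}_A.$$
The projections $P_F$ and $\check P$ have equal rank. Hence $\|P_F(I-\check P)\|=\|(I-P_F)\check P\|\le C\sqrt r$ on $\mathcal E$, and $\|H-\check HG\|\le C\sqrt r$ there. Since $E_c|F_i|^2\le M/p$, the proof is complete. ∎

*Proof of Theorem 2.* Given the set of complete cases, their data are i.i.d. with law $P_c=P(\cdot\mid O_i=[J])$. By A5, $p\le dP_c/dP\le1/p$. Include in $\mathcal E$ the requirement that there are at least $n+2k$ complete cases. The preceding proof, applied conditionally, gives the probability bound, the bound on $H$ and the case $O=[J]$.

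Let $O\ne[J]$. On $\{O_i=O\}$, the triple $(1_{\mathcal E},H,\hat g_O)$ equals the triple computed after deleting subject $i$. The latter is independent of $(F_i,e_i)$, whose law is $P$. Substitute it, drop the indicator of $\{O_i=O\}$, and apply (S.4). ∎

### S4. Proof of Theorem 3

Evaluate (4.1) and (4.2) at $x=10N$ unless stated otherwise. Identify $\mathcal H_j$ with the range of $\Sigma_j$. We draw the orthogonal transformations $U_j$ independently from Haar measure and bound the resulting average probabilities.

**Step 1. Reduction to inner products.** Generate subject $b$ from a standard normal vector $z_b=(F_b,\varepsilon_{b1},\dots,\varepsilon_{bJ})$. Extend $\Xi_j$ and $Q_j$ by zero on the blocks $\varepsilon_m$, $m\ne j$. The observations are $U_j\Xi_jz_b$.

Two finite families of vectors with the same inner products differ by an orthogonal map. Given the $z_b$, the law of the observations therefore depends only on the inner products $z_b'Q_jz_{b'}$ of the observed blocks.

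Write $z=z_i$, and let $Z$ have rows $z_b'$, $b\ne i$. After conditioning on $Z$ and on an independent randomization, any rule in (i) is a Borel function of
$$\mathbf t(z)=(ZQ_jz,\ z'Q_jz)_{j\in O}.$$
We shall construct a vector field that moves $F_i$ while keeping $\mathbf t$ fixed.

Put $r=r_O$, let $a$ be a unit leading eigenvector of $R_O$, and let $O^+=\{j\in O:\kappa_j>0\}$. Define
$$|u|_*^2=|u|^2+\sum_{j\in O^+}|Q_ju|^2/\kappa_j.$$
Apply Lemma 1 to each $j\in O$. It gives a vector $h$ with first block $a$ such that $Q_jh=0$ for $j\in O\setminus O^+$, and
$$|h|_*^2\le\sum_{j\in O}a'R_j^{-1}a=1/r.$$

**Step 2. Keeping the linear observations fixed.** For $j\in O^+$, let $\mathcal N_j$ be the coordinate subspace of the block $\varepsilon_j$. Let $C_j$ be the compression of $Q_j^2$ to $\mathcal N_j$, and put $\Gamma_j=C_j(C_j+\kappa_j)^{-1}\preceq I$. Since $\kappa_j>0$, the sum defining it in (4.1) equals $10N$. For $N>M$, eigenvalue interlacing gives
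$$\operatorname{tr}\Gamma_j\ge10N-M\ge9N+1.$$

The map $G_j=ZQ_j(C_j+\kappa_j)^{-1/2}$ on $\mathcal N_j$ has $N-1$ i.i.d. $N(0,\Gamma_j)$ rows. By (T2) and Gaussian concentration, with probability at least $1-2Je^{-N/2}$,
$$\min_{|y|=1}|G_j'y|\ge\sqrt N,\qquad|ZQ_jh|\le2\sqrt N\,|Q_jh|\qquad\text{for all }j\in O^+.$$
Fix such a $Z$. There is $y_j\in\mathcal N_j$ with $G_jy_j=ZQ_jh$ and $|y_j|\le2|Q_jh|$. The vector $u_j=(C_j+\kappa_j)^{-1/2}y_j$ satisfies $|u_j|_*^2=|y_j|^2/\kappa_j$, and $Q_mu_j=0$ for $m\ne j$. Thus $h_0=h-\sum_{j\in O^+}u_j$ has first block $a$, and
$$|h_0|_*\le3/\sqrt r,\qquad ZQ_jh_0=0\ \ (j\in O),\qquad Q_jh_0=0\ \ (j\in O\setminus O^+).$$

**Step 3. Keeping the quadratic observations fixed.** For $j\in O^+$, let $\Pi_j$ be the projection onto $\{u\in\mathcal N_j:ZQ_ju=0\}$. This subspace has codimension less than $N$ in $\mathcal N_j$. Hence
$$\tau_j:=\operatorname{tr}(\Pi_jC_j)\ge\kappa_j\operatorname{tr}(\Pi_j\Gamma_j)\ge\kappa_j.$$
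Put $q_j(z)=|\Pi_jQ_jz|^2/\tau_j$. It is a convex combination of independent $\chi_1^2$ variables, so its moments are bounded by those of $\chi_1^2$. Also, for $t>0$,
$$P(q_j\le t)\le e\,Ee^{-q_j/t}\le e(1+2/t)^{-1/2}\le2\sqrt t.\tag{S.9}$$

With sums and products over $O^+$, define $q=\prod_jq_j$ and
$$V(z)=q\,h_0-\sum_j\Big(\prod_{m\ne j}q_m\Big)\frac{z'Q_jh_0}{\tau_j}\,\Pi_jQ_jz.$$
We have $Q_m\Pi_j=0$ for $m\ne j$ and $ZQ_j\Pi_j=0$. Substitution gives $ZQ_jV=0$ and $z'Q_jV=0$ for all $j\in O$. So the derivative of $\mathbf t$ along $V$ vanishes, while the first block of $V$ is $qa$. Furthermore,
$$|V|\le q|h_0|+\sum_j\Big(\prod_{m\ne j}q_m\Big)q_j^{1/2}\,\frac{|z'Q_jh_0|}{\sqrt{\kappa_j}}.$$
Hölder's inequality gives $E|V|^2\le C|h_0|_*^2\le C/r$.

The coordinates of $V$ are polynomials of degree at most $2J$. Their Hermite expansions show that $E\|\nabla V\|_F^2\le2J\,E|V|^2$. Gaussian integration by parts then gives
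$$E(z'V-\operatorname{div}V)^2=E|V|^2+E\operatorname{tr}\{(\nabla V)^2\}\le C/r.\tag{S.10}$$

**Step 4. Proof of (i).** Let $g$ be smooth with compact support, let $d>0$, and put $\chi(z)=\arctan[\{a'F_i-g(\mathbf t(z))\}/d]$. By Step 3, $V'\nabla\chi\ge0$ everywhere, and $V'\nabla\chi\ge q/(2d)$ where $|a'F_i-g(\mathbf t)|<d$. Integration by parts and (S.10) yield
$$E\big[q\,1\{|a'F_i-g(\mathbf t)|<d\}\big]\le2d\,E\{\chi\,(z'V-\operatorname{div}V)\}\le Cd/\sqrt r.$$
Under the law of $\mathbf t$, every Borel function is an almost sure limit of such functions $g$. Fatou's lemma extends the bound to all Borel $g$.

Combine this with (S.9), and average over $Z$ and the randomization. For $0<t\le1$,
$$P(|\tilde F_i-F_i|<d)\le2Je^{-N/2}+2J\sqrt t+Ct^{-J}d/\sqrt r.$$
Choose $N_0$ large, then $t$ small, and then $d$ a small multiple of $\sqrt r$. The right side is at most $\delta$, which proves (i).

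**Step 5. The first bound in (ii).** Let $\Pi$ be the projection onto the columns of $\tilde{\mathbf F}$. Put $\bar F_i=(1-\Pi_{ii})^{-1}\sum_{b\ne i}\Pi_{ib}F_b$, with $\bar F_i=0$ if $\Pi_{ii}=1$. This rule is covered by (i), and
$$\ell(\tilde{\mathbf F})=N^{-1}\sum_i(1-\Pi_{ii})^2|F_i-\bar F_i|^2.$$
Apply Step 4 with $O=[J]$ and $\delta/2$. By Markov's inequality, with probability at least $1-\delta$, at least $N/2$ subjects have $|F_i-\bar F_i|^2\ge cr_{[J]}$. Since $\operatorname{tr}\Pi\le M$, at most $2M$ subjects have $\Pi_{ii}>1/2$. For $N\ge8M$ we obtain $\ell\ge cr_{[J]}/16$.

**Step 6. The second bound in (ii).** Choose $j$ attaining $r^*(10N)$, and put $\Delta=R_{-j}(10N)\preceq I$. In source $j$ only, replace $F$ by $(I-\Delta)^{1/2}F+\Delta^{1/2}\nu$. Here $\nu$ is an independent standard normal vector, and its contribution is counted as error. The new model is regular Gaussian and has the same $\Sigma_j$. Marking its quantities with a dagger, we have
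$$R_j^\dagger(x)=\Delta+(I-\Delta)^{1/2}R_j(x)(I-\Delta)^{1/2}.$$
Since $R_j^\dagger\succeq\Delta$, we get $r_{[J]}^\dagger(10N)\ge r^*(10N)/2$. By Step 5, it remains to show that the new model lies in $\mathcal P$, for then its rotations do too.

Fix $x\le10N$, so that $\Delta\preceq R_{-j}(x)$. From $R_j\preceq I$ and $|v-(I-\Delta)^{1/2}v|^2\le v'\Delta v$, we obtain
$$R_j^\dagger\preceq2R_j+3\Delta\preceq3(R_j+R_{-j}).$$
The matrix $R_{-j}$ is unchanged. For $m\ne j$, put $\Theta=\sum_{l\ne j,m}R_l^{-1}\preceq R_{-j}^{-1}$. Write $v=v_1+v_2$ with $v_1=R_j(R_j+R_{-j})^{-1}v$, so that
$$v'(R_j+R_{-j})^{-1}v=v_1'R_j^{-1}v_1+v_2'R_{-j}^{-1}v_2.$$
The definition of $r^*$ gives $|v_2|^2/r^*\le v_2'R_{-j}^{-1}v_2$ and
$$|v_1|^2/r^*\le v_1'(\Theta+R_j^{-1})v_1\le2v'\Theta v+2v_2'R_{-j}^{-1}v_2+v_1'R_j^{-1}v_1.$$
Adding these bounds,
$$\frac{|v|^2}{2r^*}\le2v'\Theta v+3v'(R_j+R_{-j})^{-1}v\le9\,v'(R_{-m}^\dagger)^{-1}v.$$
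Thus $r^{*\dagger}(x)\le18\,r^*(x)$, as required. ∎

### S5. Proofs for Section 5

*Proof of Proposition 1.* We drop $j$. From (4.1), for every integer $m<x$,
$$\kappa(x)\le(x-m)^{-1}\sum_{l>m}\lambda_l^2.\tag{S.11}$$

For a vector source, Weyl's inequalities give $\lambda_K\ge S$ and $\lambda_l\le C$ for $l>K$. Hence $\kappa\le CT_j/x$, and
$$R\preceq\Big(I-\sum_{l\le K}a_la_l'\Big)+\kappa S^{-2}I.$$
For a unit vector $v$, choose $w$ with $\Lambda'w=v$, $\Lambda^{\circ\prime}w=0$ and $|w|^2\le1/S$. Then $v'F=w'X-w'u$. Its squared distance from the span of $\xi_1,\dots,\xi_K$ is therefore at most $C|w|^2\le C/S$. This squared distance equals $v'(I-\sum_{l\le K}a_la_l')v$, which proves the first bound.

For a curve, monotonicity lets us take $x$ to be an even integer. We have $\lambda_{l+M}\le\psi_l\le\lambda_l$. Then (S.11) with $m=x/2$ gives $\kappa\le Cx^{-2\alpha}$, while (4.1) gives $\kappa\ge\lambda_{2x}^2\ge cx^{-2\alpha}$. Use $\Sigma\succeq\Psi$ in (S.1) and minimize coordinatewise:
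$$f'R^{-1}f\ge\sum_l\frac{\psi_l(b_l'f)^2}{\psi_l^2+\kappa}\ge c\sum_{l\le x}\frac{(b_l'f)^2}{\psi_l}\ge cx^s|f|^2.$$

Under (5.1), let
$$y=\sum_{l>x}b_l\varphi_l-t\sum_{x/2<l\le x}b_l\varphi_l,$$
where $t$ is chosen so that $\langle\Lambda,y\rangle=0$. Then $0\le t\le C$ and $\langle y,\Sigma y\rangle=\langle y,\Psi y\rangle\le Cx^{1-\alpha-\beta}$. The vector $\varepsilon=\Psi^{-1/2}(y-\Lambda)$ satisfies $\Xi(1,\varepsilon)=y$ and $|\varepsilon|^2\le Cx^s$. Inserting it in (S.1) gives $R^{-1}\le Cx^s$. ∎

*Proof of Corollary 1.* Deleting one source leaves a pervasive vector source and, in (ii), also a curve of index $s$. Proposition 1 gives $r^*(c_0k)\le C/T$ in (i) and $r^*(c_0k)\le C\min\{1/T,N^{-s}\}$ in (ii). Theorem 1 proves both parts.

In (iii), Lemma 1 gives $R_j^{-1}\le1+|\Lambda_j|^2\le CT$ for the vectors. Proposition 1 gives $R_j(10N)^{-1}\le CN^s$ for the curves. Hence $r_{[J]}(10N)\ge c\min\{1/T,N^{-s}\}$, and Theorem 3(ii) matches the bound of Theorem 1. ∎
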